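\documentclass[11pt,1p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bs}{\boldsymbol}
\newcommand{\SV}{\mathrm{SV}}
\newcommand{\AV}{\mathrm{AV}}
\newcommand{\HV}{\mathrm{HV}}
\newcommand{\main}{(NCP)$_{\rm main}$}
\newcommand{\amended}{(NCP)$_{\rm amended}$}
\newcommand{\gap}{\vspace{0.1in}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{A Short Existence Proof for Traffic Equilibrium in Mixed-Autonomy
Networks with Continuous Customer Waiting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper simplifies the existence theory of Hou, Wang, Li and Pang for
ride-hailing networks with autonomous and human-driven fleets. Their main
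theorem says that a Variational Inequality (VI) is equivalent to the Nonlinear
Complementarity Problem (NCP) of the model, and that the VI has a solution. The
setting is theirs: fleet capacities are positive, every traveler may drive
alone, path costs are continuous and nonnegative, and waiting times are
continuous. We prove that the VI is solvable by applying Brouwer's theorem once
and substituting one test point. No degree theory, regularization or limiting
argument is used. The equivalence is false as printed: on a two-node network,
the two problems have no solution in common. We prove it for an amended NCP,
under the original weak positivity condition on path costs. We also prove
directly that the unamended NCP has a solution which is an equilibrium of the
model; in it, everyone drives alone. Every existence conclusion of the original
theorem therefore holds, and none needs weak positivity.
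\end{abstract}

\end{frontmatter}

\section{Introduction}

Ride-hailing companies have begun to operate autonomous vehicles (AVs) next to
human-driven vehicles (HVs), on roads shared with solo-driving vehicles (SVs).
\citet{hou2025} model such a system by four coupled modules, which describe
dispatching, mode choice, customer waiting and congestion. They write the
equilibrium conditions as a complementarity problem, called \main, and
associate a VI with it. Their main result, Theorem~5, asserts that (A) the two
problems are equivalent and (B) the VI has a solution. From this they conclude
that an equilibrium exists for all positive fleet sizes.

The difficulty in (B) comes from the fleet capacity constraints. These multiply
dispatch rates by travel times, so they are not jointly convex. They enter the
VI through their multipliers, which range over an unbounded orthant. The aim of
this paper is to handle these multipliers by an elementary argument. We keep
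the original assumptions: positive parameters, a solo-driving option,
continuous nonnegative path costs, and continuous waiting times. The results
are the following.

\gap
\noindent $\bullet$ \textbf{Existence for the VI:} we prove (B) in full. Cut
the orthant by one linear inequality, solve the resulting compact VI, and test
the solution against the state in which everyone drives alone and all
multipliers are zero. The nonconvex terms cancel, and what remains says that
the cut is slack. The whole computation is the line~\eqref{eq:key}.

\gap
\noindent $\bullet$ \textbf{Equivalence:} we do not prove (A) as printed,
because it is false. One multiplier in the optimality conditions of the VI is
absent from the travelers' condition in \main, and another need not have the
sign that \main\ prescribes. We give a counterexample, and we prove the
equivalence after these two amendments, for weakly positive path costs.

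\gap
\noindent $\bullet$ \textbf{Existence for the model:} since (A) fails, the
existence of an equilibrium needs its own proof. We show that a Wardrop flow of
solo drivers extends to a solution of the unamended \main\ and to an
equilibrium. This equilibrium has no ride-hailing trips. The original theorem
does not promise such trips, and in our example no solution of \main\ has any.

\gap
Section~\ref{sec:related} identifies the sources of the ideas used.
Sections~\ref{sec:problem} and~\ref{sec:formulation} restate the model, and
Section~\ref{sec:existence} gives the theorem. The counterexample is in
Section~\ref{sec:example}, and closing comments are in
Section~\ref{sec:conclusion}. The Appendix proves the theorem.

\section{Related Work}\label{sec:related}

Two lines of research bear on our argument: existence proofs for ride-hailing
models, and truncation methods for variational inequalities.

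\subsection{Ride-Hailing Equilibria}

\citet{ban2019} prove existence for an e-hailing model by penalizing the
nonlinear constraints, under a restriction on fleet sizes. \citet{yao2023}
adapt the penalty method to ridesharing. The closest work is \citet{hou2025},
whose proof is the only one we know for the present model. It removes the
artificial bounds of the VI and passes to a family of regularized problems. It
then adds up their complementarity conditions, excludes divergent sequences of
multipliers, and concludes by homotopy invariance of the degree. Two ideas that
we use are theirs: to keep the capacity multipliers as variables, and to
control them through the solo option and the positivity of the fleet sizes. Our
proof of (B) needs none of the steps just listed. In particular, it introduces
no multipliers for the linear constraints and does not depend on (A).

\subsection{Truncation Arguments}

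It is classical that a solution of a truncated VI solves the full VI when the
truncation is slack \citep[Chapter~I, Section~4]{kinderlehrer1980}. Our
estimate is the VI analogue of the bound that a Slater point gives for the
multipliers of a convex program; see, for example, \citet{nedic2009}. Inactive
bounds on path flows and travel times go back to \citet{aashtiani1981}, and
\citet{feng2026} give a recent use in transit assignment. The weak positivity
argument in Lemma~\ref{lm:box} follows
\citet[Proposition~1.4.6]{facchinei2003}. The VI form of Wardrop's principle is
due to \citet{smith1979} and \citet{dafermos1980}. We claim no novelty for
these devices, and we include each argument where it is needed.

\section{Problem Statement}\label{sec:problem}

The model is that of \citet{hou2025}. We shorten its notation by giving fleets
one index and traffic flows another.

\subsection{Notation}

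\noindent\textbf{Sets.} All index sets are finite. Let $\mathcal W$ be the set
of origin-destination (OD) pairs and $\mathcal K$ the set of companies. A
\emph{fleet} is a pair $m=(k,x)\in\mathcal K\times\{\AV,\HV\}$. It serves the
OD pairs $\mathcal W^m\subseteq\mathcal W$, whose origins and destinations form
the sets $\mathcal O^m$ and $\mathcal D^m$. Under a superscript $m$, the
indices range over $(i,j)\in\mathcal W^m$ and $s\in\mathcal D^m$.

\gap
\noindent\textbf{Parameters.} The following are positive constants: demands
$D_{ij}$, fleet sizes $N^k$, the permitted AV share $\mu^{\rm cap}_{\AV}$, fixed
fares $F^m_{ij}$, free-flow times $t^0_{ij}$, distances $d^0_{ij},d^0_{si}$, and
the rates $\alpha,\beta,\gamma$ in~\eqref{eq:costs}. The relaxation factors
$\mu^{k,\AV}$ and $\mu^{k,\HV}$ are at least $1$.

\gap
\noindent\textbf{Variables.} Fleet $m$ dispatches vehicles from $s$ to serve
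$(i,j)$ at rate $z^m_{s,ij}$. The demands for fleet $m$ and for solo driving
are $D^m_{ij}$ and $D^{\SV}_{ij}$. We write
$\bs z=(z^m_{s,ij},D^m_{ij},D^{\SV}_{ij})$. The auxiliary variables
$\bs\theta=(\theta^m_{s,ij})$ represent dispatch shares, and
$\bs\nu=(\nu^k,\nu^k_{\AV})$ collects the capacity multipliers.

\gap
\noindent\textbf{Trip classes.} Traffic is divided into the classes $c$ of
Table~\ref{tab:classes}. Each has a nonempty finite path set $\mathcal P_c$, a
demand $q_c(\bs z)$, a factor $\mu_c\ge1$, a travel time $t_c$, and path flows
$h_{c,p}$ for $p\in\mathcal P_c$. We write $\bs h=(h_{c,p})$ and $\bs t=(t_c)$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
Class $c$ & Paths & $t_c$ & $q_c(\bs z)$ & $\mu_c$\\
\midrule
Solo, $(i,j)\in\mathcal W$ & $i\to j$ & $t^{\SV}_{ij}$ & $D^{\SV}_{ij}$
 & $1$\\[3pt]
Service by $m$, $(i,j)\in\mathcal W^m$ & $i\to j$ & $t^m_{ij}$ & $D^m_{ij}$
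 & AV: $\mu^{k,\AV}$; HV: $1$\\[3pt]
Pickup by $m$, $(s,i)\in\mathcal D^m\times\mathcal O^m$ & $s\to i$
 & $t^m_{s,i}$ & $\sum_j z^m_{s,ij}$ & AV: $1$; HV: $\mu^{k,\HV}$\\
\bottomrule
\end{tabular}
\caption{Trip Classes}\label{tab:classes}
\end{table}

\subsection{Model Functions}

Throughout, the path costs $C_p(\bs h)$ are continuous and nonnegative for
$\bs h\ge0$, and the waiting times $w^m_{ij}$ are continuous real-valued
functions of $(\bs z,\bs t,\bs\theta)$. The three \emph{weak positivity}
conditions of \citet{hou2025} say that, for every class $c$ and every
$\bs h\ge0$,
\begin{equation}\label{eq:weak}
\sum_{p\in\mathcal P_c}h_{c,p}\,C_p(\bs h)=0
\quad\Longrightarrow\quad h_{c,p}=0\ \text{ for all }p\in\mathcal P_c .
\end{equation}
We assume~\eqref{eq:weak} only where we say so. The fare $\pi$, the company's
net cost $g$ of a dispatch, and the travelers' disutilities $V$ are
\begin{equation}\label{eq:costs}
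\begin{aligned}
\pi^m_{ij}&\triangleq F^m_{ij}+\alpha^m_1(t^m_{ij}-t^0_{ij})
 +\alpha^m_2d^0_{ij},\\
g^m_{s,ij}&\triangleq-\pi^m_{ij}+\beta^m_1(t^m_{s,i}+t^m_{ij})
 +\beta^m_2(d^0_{si}+d^0_{ij})-\beta^m_3t^m_{s,i},\\
V^m_{ij}&\triangleq\pi^m_{ij}+\gamma^m_1t^m_{ij}+\gamma^m_2w^m_{ij},\\
V^{\SV}_{ij}&\triangleq\alpha^{\SV}_1t^{\SV}_{ij}+\alpha^{\SV}_2d^0_{ij}.
\end{aligned}
\end{equation}

\section{Mathematical Formulation}\label{sec:formulation}

The slacks of the flow conservation, fleet-demand and total demand constraints
are, in this order,
\begin{gather*}
a^m_s\triangleq\sum_{i:(i,s)\in\mathcal W^m}D^m_{is}-\sum_{(i,j)}z^m_{s,ij},
\qquad
e^m_{ij}\triangleq\sum_s z^m_{s,ij}-D^m_{ij},\\
r_{ij}\triangleq D^{\SV}_{ij}+\sum_{m:(i,j)\in\mathcal W^m}D^m_{ij}-D_{ij}.
\end{gather*}

\begin{framed}
\noindent\textbf{The company module.} Company $k$ chooses nonnegative dispatch
rates for its two fleets to minimize $\sum g^m_{s,ij}z^m_{s,ij}$. The
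constraints are $a^m_s=0$, $e^m_{ij}\ge0$,
$U^{k,\AV}\le\mu^{\rm cap}_{\AV}N^k$ and $U^{k,\AV}+U^{k,\HV}\le N^k$, where
\[
U^m\triangleq\sum_{(i,j)}\Big(\sum_s t^m_{s,i}z^m_{s,ij}+t^m_{ij}D^m_{ij}\Big).
\]

\noindent\textbf{The traveler module.} With the disutilities held fixed,
travelers choose nonnegative demands to minimize
$\sum V^{\SV}_{ij}D^{\SV}_{ij}+\sum V^m_{ij}D^m_{ij}$ subject to $r_{ij}=0$ and
$e^m_{ij}\ge0$.

\gap
\noindent\textbf{The waiting module.} Each $\theta^m_{s,ij}$ minimizes
$\tfrac12\theta^2\sum_{s'}z^m_{s',ij}-\theta z^m_{s,ij}$ over $\theta\in[0,1]$.

\gap
\noindent\textbf{The congestion module.} For all $c$ and $p\in\mathcal P_c$,
\begin{equation}\label{eq:traffic}
t_c\ge0,\qquad\sum_{p'\in\mathcal P_c}h_{c,p'}=q_c(\bs z),\qquad
0\le h_{c,p}\perp\mu_cC_p(\bs h)-t_c\ge0 .
\end{equation}
\end{framed}

\section{Existence of a generalized equilibrium}\label{sec:existence}

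\begin{definition}[\citealp{hou2025}]\label{df:eq}\rm
A tuple $(\bs z,\bs h,\bs t,\bs\theta)$ is an \emph{equilibrium} if it solves
each of the four modules when the variables of the other modules are held
fixed.
\end{definition}

A point $u\in K$ solves $\mathrm{VI}(\Phi,K)$ if $\Phi(u)^\top(v-u)\ge0$ for
all $v\in K$. Apart from the optimality conditions of linear programming, we
quote only the following fact
(\citealp{hartman1966}; \citealp[Corollary~2.2.5]{facchinei2003}).
\begin{quote}
\textbf{(HS)} If $K\subset\mathbb R^n$ is nonempty, compact and convex and
$\Phi:K\to\mathbb R^n$ is continuous, then $\mathrm{VI}(\Phi,K)$ has a
solution.
\end{quote}
This is Brouwer's theorem for the map $u\mapsto\Pi_K(u-\Phi(u))$, where $\Pi_K$
is the Euclidean projection.

\gap
\noindent\textbf{First step---the complementarity formulation.} Put
$\rho^{k,\AV}\triangleq\nu^k+\nu^k_{\AV}$, $\rho^{k,\HV}\triangleq\nu^k$, and
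\begin{gather*}
G^m_{s,ij}\triangleq g^m_{s,ij}+(t^m_{s,i}+t^m_{ij})\rho^m,\qquad
L^m\triangleq\sum_{s,(i,j)}(t^m_{s,i}+t^m_{ij})z^m_{s,ij},\\
T^m_{s,ij}\triangleq\theta^m_{s,ij}\sum_{s'}z^m_{s',ij}-z^m_{s,ij}.
\end{gather*}
In this notation, the problem \main\ of \citet{hou2025} reads
\begin{subequations}\label{eq:ncp}
\begin{align}
&0\le z^m_{s,ij}\perp G^m_{s,ij}+\phi^m_s-\lambda^m_{ij}\ge0,\label{n:z}\\
&0\le D^m_{ij}\perp V^m_{ij}-\sigma_{ij}+\lambda^m_{ij}\ge0,\label{n:D}\\
&0\le D^{\SV}_{ij}\perp V^{\SV}_{ij}-\sigma_{ij}\ge0,\label{n:SV}\\
&0\le\phi^m_s\perp a^m_s\ge0,\qquad
 0\le\lambda^m_{ij}\perp e^m_{ij}\ge0,\label{n:mult}\\
&0\le\sigma_{ij}\perp r_{ij}\ge0,\label{n:sigma}\\
&0\le h_{c,p}\perp\mu_cC_p(\bs h)-t_c\ge0,\qquad
 0\le t_c\perp{\textstyle\sum_p}h_{c,p}-q_c(\bs z)\ge0,\label{n:ht}\\
&0\le\theta^m_{s,ij}\perp T^m_{s,ij}+\zeta^m_{s,ij}\ge0,\qquad
 0\le\zeta^m_{s,ij}\perp1-\theta^m_{s,ij}\ge0,\label{n:theta}\\
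&0\le\nu^k\perp N^k-L^{k,\AV}-L^{k,\HV}\ge0,\label{n:nu}\\
&0\le\nu^k_{\AV}\perp\mu^{\rm cap}_{\AV}N^k-L^{k,\AV}\ge0.\label{n:nuAV}
\end{align}
\end{subequations}
We define \amended\ to be the mixed complementarity problem obtained by
replacing~\eqref{n:D} and~\eqref{n:sigma} with
\begin{equation}\label{eq:amend}
0\le D^m_{ij}\perp V^m_{ij}-\sigma_{ij}+\lambda^m_{ij}-\phi^m_j\ge0,
\qquad\sigma_{ij}\ \text{free},\quad r_{ij}=0 .
\end{equation}

\gap
\noindent\textbf{Second step---bounds and the VI.} Let
\[
\mathcal Z\triangleq\{\bs z\ge0:\ a^m_s\ge0,\ e^m_{ij}\ge0,\ r_{ij}=0
\text{ for all indices}\}.
\]
This polyhedron is bounded, because $r=0$ bounds the demands and $a\ge0$ then
bounds the dispatch rates. It contains the \emph{all-solo point} $\bs z^0$,
given by $z^m_{s,ij}=D^m_{ij}=0$ and $D^{\SV}_{ij}=D_{ij}$. All three slacks
vanish at $\bs z^0$.

The VI of \citet{hou2025} uses strict upper bounds $\bar h$ and $\bar t$ for
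the feasible path flows and for the scaled path costs. We take this to mean
that, for all $c$ and $p\in\mathcal P_c$,
\begin{equation}\label{eq:bounds}
\bar h>\max_{\bs z\in\mathcal Z}q_c(\bs z),\qquad
\bar t>\max_{0\le\bs h\le\bar h\bs 1}\mu_cC_p(\bs h).
\end{equation}
Let $\mathcal H$ be the box $0\le\bs h\le\bar h\bs1$,
$0\le\bs t\le\bar t\bs1$, and let $\Theta$ be the box $0\le\bs\theta\le\bs1$.
The VI is posed on
$\bs V\triangleq\mathcal Z\times\mathcal H\times\Theta\times
\mathbb R_+^{2|\mathcal K|}$, and its function $\bs F$ has the four blocks
\begin{align*}
\bs F_{\bs z}&=\big(G^m_{s,ij},\ V^m_{ij},\ V^{\SV}_{ij}\big), &
\bs F_{\bs h,\bs t}&=\big(\mu_cC_p(\bs h)-t_c,\
 {\textstyle\sum_p}h_{c,p}-q_c(\bs z)\big),\\
\bs F_{\bs\theta}&=\big(T^m_{s,ij}\big), &
\bs F_{\bs\nu}&=\big(N^k-L^{k,\AV}-L^{k,\HV},\
 \mu^{\rm cap}_{\AV}N^k-L^{k,\AV}\big).
\end{align*}
The next lemma is used only for the equivalence.

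\begin{lemma}\label{lm:box}\rm
Assume~\eqref{eq:weak} and~\eqref{eq:bounds}, and fix $\bs z\in\mathcal Z$.
Then $(\bs h,\bs t)$ solves $\mathrm{VI}(\bs F_{\bs h,\bs t},\mathcal H)$ if
and only if it satisfies~\eqref{n:ht}.
\end{lemma}

\begin{proof}
A solution of either problem is nonnegative and has two properties:
(i) if a variable is positive, its component of $\bs F_{\bs h,\bs t}$ is
nonpositive; (ii) if a variable is strictly below its bound $\bar h$ or
$\bar t$, its component is nonnegative. At nonnegative points strictly below
all the bounds, each problem is equivalent to (i) and (ii). So it is enough to
show that (i) and (ii) keep all variables strictly below their bounds.

Suppose $\sum_ph_{c,p}>q_c(\bs z)$ for some $c$. By (i), $t_c=0$. By (i) again
and $C_p\ge0$, we get $h_{c,p}C_p(\bs h)=0$ for all $p\in\mathcal P_c$.
Then~\eqref{eq:weak} gives $\sum_ph_{c,p}=0\le q_c(\bs z)$, a contradiction.
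Hence $h_{c,p}\le q_c(\bs z)<\bar h$ for all $c$ and $p$. Now (ii) gives
$t_c\le\mu_cC_p(\bs h)<\bar t$.
\end{proof}

In the theorem below, (A) corrects Theorem~5(A) of \citet{hou2025}, (B) is
their Theorem~5(B) without weak positivity, and (C) is the conclusion that they
draw from the two.

\begin{theorem}\label{th:main}\rm
Let the parameters be positive, the path costs continuous and nonnegative, and
the waiting times continuous.

\gap
\noindent (A) Assume also~\eqref{eq:weak} and~\eqref{eq:bounds}. A tuple
$(\bs z,\bs h,\bs t,\bs\theta,\bs\nu)$ solves $\mathrm{VI}(\bs F,\bs V)$ if and
only if it solves \amended\ together with some $(\phi,\lambda,\sigma,\zeta)$.

\gap
\noindent (B) For any $\bar h,\bar t>0$, the problem $\mathrm{VI}(\bs F,\bs V)$
has a solution.

\gap
\noindent (C) The problem \main\ has a solution with $\bs z=\bs z^0$ which is
an equilibrium in the sense of Definition~\ref{df:eq}.
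\end{theorem}

Part (B) is a special case of the following statement. Both proofs are in the
Appendix.

\begin{proposition}\label{pr:cut}\rm
Let $Y\subset\mathbb R^n$ be compact and convex, let $f:Y\to\mathbb R^n$ and
$A:Y\to\mathbb R^{\ell\times n}$ be continuous, and let $b\in\mathbb R^\ell$
have positive entries. Suppose that some $y^0\in Y$ satisfies $A(y)y^0=0$ for
all $y\in Y$. Then $\mathrm{VI}(\Phi,Y\times\mathbb R^\ell_+)$ has a solution,
where
\[
\Phi(y,\nu)\triangleq\big(f(y)+A(y)^\top\nu,\ \ b-A(y)y\big).
\]
\end{proposition}

\section{A Benchmark Counterexample}\label{sec:example}

This section shows that \main\ cannot replace \amended\ in
Theorem~\ref{th:main}(A). Take two nodes joined by one path in each direction,
each with $C_p\equiv1$. There is one OD pair $(1,2)$, served by both fleets of
a single company. Set
\[
F^m_{12}=7,\qquad\alpha^{\SV}_2=5,\qquad N^1=3,\qquad w^m_{12}\equiv0,
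\]
and let every other parameter, including $D_{12}$, equal $1$. Take any
$\bar h,\bar t>1$. All assumptions of \citet{hou2025} hold,
and~\eqref{eq:costs} becomes
\[
g^m_{2,12}=-5,\qquad V^m_{12}=7+2t^m_{12},\qquad V^{\SV}_{12}=5+t^{\SV}_{12}.
\]
Solutions of both problems satisfy~\eqref{n:ht}; for the VI this is
Lemma~\ref{lm:box}. Their travel times therefore lie in $[0,1]$. (For such
times, the capped waiting formula of \citet{hou2025} also gives $w^m_{12}=0$.)

\gap
\noindent $\bullet$ \textbf{In \main, nobody rides.} By~\eqref{n:SV},
$\sigma_{12}\le6$. Thus $V^m_{12}-\sigma_{12}+\lambda^m_{12}\ge1$,
and~\eqref{n:D} gives $D^m_{12}=0$ for both fleets.

\gap
\noindent $\bullet$ \textbf{In the VI, everybody rides.} The set $\mathcal Z$
is the simplex given by $\bs z\ge0$, $z^m_{2,12}=D^m_{12}$ and
$D^{\SV}_{12}+\sum_mD^m_{12}=1$. Hence $\sum_mL^m\le2<3$, which forces
$\bs\nu=0$. The $\bs z$-block then says that $\bs z$ minimizes a linear
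function on this simplex. A rider has coefficient $g^m_{2,12}+V^m_{12}\le4$,
and a solo driver has coefficient $V^{\SV}_{12}\ge5$. So $\sum_mD^m_{12}=1$.

\gap
Both problems are solvable by Theorem~\ref{th:main}, but they share no
solution. The solutions of the VI are not equilibria either, since
$V^m_{12}>V^{\SV}_{12}$ and travelers are free to drive alone. The cause is the
flow conservation constraint. In the model it binds only the company, whereas
in $\mathcal Z$ it also binds the travelers. This produces the term $-\phi^m_j$
in~\eqref{eq:amend}.

Neither amendment can be omitted. The argument above did not use the sign of
$\sigma_{12}$, so the term $-\phi^m_j$ is needed. To see that $\sigma$ must be
free, change $\beta^m_3$ to $6$. This can only lower $g$, so a solution of the
VI still has $\bs\nu=0$ and some fleet $m$ in use. Both travel times of that
fleet equal $1$. Adding its inequalities in~\eqref{n:z} and~\eqref{eq:amend}
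gives $\sigma_{12}\le g^m_{2,12}+V^m_{12}=-10+9<0$.

\section{Conclusion}\label{sec:conclusion}

With continuous data and positive fleet capacities, the mixed-autonomy VI is
solvable because solo driving uses no fleet capacity. One test point turns this
fact into a proof. For nonnegative path costs, the all-solo point also yields a
solution of \main\ and an equilibrium of the model. The VI and \main\ are
nevertheless different problems, and they can predict opposite mode choices. We
have not addressed conditions under which \main\ has a solution with positive
ride-hailing demand.

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{section}{0}
\setcounter{equation}{0}

\section{Proof of Theorem~\ref{th:main}}

\begin{proof}
(A) Since $\bs V$ is a Cartesian product, the VI holds if and only if it holds
in each block. The $\bs z$-block says that $\bs z$ solves the linear program on
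$\mathcal Z$ whose cost vector is the current value of $\bs F_{\bs z}$. Attach
multipliers $\phi\ge0$ to $a\ge0$, $\lambda\ge0$ to $e\ge0$, and a free
$\sigma$ to $r=0$. The necessary and sufficient optimality conditions are
then~\eqref{n:z}, \eqref{n:SV}, \eqref{n:mult} and~\eqref{eq:amend}. The term
$-\phi^m_j$ appears because $D^m_{ij}$ occurs in $a^m_j$. Given
$\bs z\in\mathcal Z$, the $(\bs h,\bs t)$-block is equivalent to~\eqref{n:ht}
by Lemma~\ref{lm:box}. The $\bs\theta$-block is~\eqref{n:theta}, with $\zeta$
the multiplier of $\bs\theta\le\bs1$. The $\bs\nu$-block
is~\eqref{n:nu}--\eqref{n:nuAV}.

\gap
\noindent (B) Apply Proposition~\ref{pr:cut} with
\begin{gather*}
y=(\bs z,\bs h,\bs t,\bs\theta),\qquad
Y=\mathcal Z\times\mathcal H\times\Theta,\qquad y^0=(\bs z^0,0,0,0),\\
b=(N^k,\ \mu^{\rm cap}_{\AV}N^k)_{k\in\mathcal K}.
\end{gather*}
Let $f(y)$ consist of the first three blocks of $\bs F$ at $\bs\nu=0$. Let the
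column of $A(y)$ for $z^m_{s,ij}$, where $m=(k,x)$, have the entry
$t^m_{s,i}+t^m_{ij}$ in the row of $\nu^k$, and also in the row of
$\nu^k_{\AV}$ if $x=\AV$. All other entries of $A(y)$ are zero. Then
$\Phi=\bs F$, and $A(y)y^0=0$ because the dispatch rates of $y^0$ are zero.

\gap
\noindent (C) Take $\bs z=\bs z^0$. Apply (HS) to the map
$\bs h\mapsto(C_p(\bs h))_{c,p}$ on the product of simplices
$\{\bs h\ge0:\sum_ph_{c,p}=q_c(\bs z^0)\text{ for all }c\}$. At a solution,
each class uses only its cheapest paths, since otherwise moving flow to a
cheaper path would violate the VI. With
$t_c=\mu_c\min_{p\in\mathcal P_c}C_p(\bs h)$, both~\eqref{eq:traffic}
and~\eqref{n:ht} hold.

Set $\bs\theta$, $\zeta$ and $\bs\nu$ to zero. As $T=0$ and $L=0$,
conditions~\eqref{n:theta}--\eqref{n:nuAV} hold. Set
$\sigma_{ij}=V^{\SV}_{ij}>0$, which gives~\eqref{n:SV}. Since
$D^m_{ij}=z^m_{s,ij}=0$, we can choose $\lambda\ge0$ large enough
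for~\eqref{n:D}, and then $\phi\ge0$ large enough for~\eqref{n:z}.
Conditions~\eqref{n:mult} and~\eqref{n:sigma} hold because $a$, $e$ and $r$
vanish at $\bs z^0$. This solves \main.

It remains to check the first three modules. With no demand for its fleets,
each company has zero dispatch as its only feasible point. With no dispatch,
solo driving is the travelers' only feasible point. The objective of the
waiting module is identically zero. Hence the tuple is an equilibrium.
\end{proof}

\section{Proof of Proposition~\ref{pr:cut}}

\begin{proof}
Let $M\triangleq\max_{y\in Y}f(y)^\top(y^0-y)\ge0$. Because $b>0$, the set
\[
K\triangleq Y\times\{\nu\ge0:\ b^\top\nu\le M+1\}
\]
is compact and convex, and it contains $(y^0,0)$. By (HS),
$\mathrm{VI}(\Phi,K)$ has a solution $u=(y,\nu)$. Testing it against $(y^0,0)$
and using $A(y)y^0=0$ gives
\begin{equation}\label{eq:key}
0\le f(y)^\top(y^0-y)-\nu^\top A(y)y-\nu^\top\big(b-A(y)y\big)\le M-b^\top\nu .
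\end{equation}
Thus the cut $b^\top\nu\le M+1$ is slack. For any
$v\in Y\times\mathbb R^\ell_+$, the point $u+\varepsilon(v-u)$ therefore lies
in $K$ for some $\varepsilon>0$. Testing against this point gives
$\Phi(u)^\top(v-u)\ge0$.
\end{proof}

\end{document}
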